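# Adaptive Bidding Against Arbitrary Prices: Only a Few Time Scales Can Be Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bidding agent must buy $d$ impressions for a total of $T$ in $n$ consecutive second price auctions, and sees a price only when it wins. Ghosh, Rubinstein, Vassilvitskii and Zinkevich studied this problem for i.i.d. prices and asked what is possible without that assumption. On one prescribed window of an adversarial sequence, every agent can be made to fail. We show that no sequence can force such failures at many time scales, and we determine how many.

Our agent always delivers exactly $d$ impressions. For *every* bounded price sequence, from an average starting time, it brings every campaign's spend within a normalized error $\epsilon$ of the hindsight ideal, except at campaign lengths in $O(1/\epsilon^2)$ octaves. Its average error over the windows of a sequence of length $N$ is $O(1/\sqrt{\log N})$. Both bounds are optimal up to constants, even for agents that see all prices. We also give a guarantee independent of the largest price, and extensions to budget pacing and to competing agents.

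**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]: General

**Keywords:** Display advertising, guaranteed delivery, adversarial prices, budget pacing, chaining

## 1. INTRODUCTION

A display campaign has two targets: a number of impressions, and a budget that the advertiser wants spent in full. Ghosh et al. [10] designed agents that pursue both when the highest competing bid is drawn independently from an unknown distribution. They named the removal of this assumption, together with the study of competing agents, as the main problem left open.

The obstacle is now well known. An agent offered moderate prices cannot tell whether the rest of its campaign will be cheaper or more expensive, and either decision can be wrong [11, 12]. Later work therefore restricts the prices, weakens the benchmark, or accepts a competitive ratio. We keep both the arbitrary prices and the hindsight benchmark, and ask how *often* the obstacle can occur. An exchange serves campaigns of many lengths and starting times, and one price sequence would have to defeat them all.

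Fix any prices $x_1,\dots,x_N\in[0,b]$. A bid $p$ wins auction $j$ if $x_j\le p$, and then pays $x_j$. A **campaign** consists of a window $I=\{s,\dots,s+n-1\}$, a quantity $d\in(0,n]$ and a budget $T\ge0$. Its **rates** are $f=d/n$ and $t=T/d$. Let

$$L=\max_{p}\Big(pd-\sum_{j\in I}(p-x_j)^+\Big),\qquad U=f\sum_{j\in I}x_j. \tag{1}$$

Here $L$ is the cost of the $d$ cheapest impressions, interpolated linearly if $d$ is fractional. The quantity $U$ is the expected cost of $d$ random impressions.

Suppose one randomized bid is used throughout $I$ and wins $d$ impressions in expectation. Its expected spend lies in $[L,U]$, because its chance of winning is non-increasing in the price. Both endpoints are attainable, and mixing gives the values between them. So we call the campaign **feasible** if $L\le T\le U$. This is the feasibility condition of [10], applied to the empirical distribution of the window.

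**DEFINITION 1.** *Let $\Delta$ be the distance from $T$ to $[L,U]$. An agent that wins $W$ impressions and spends $S$ has **error***

$$\mathrm{err}=\max\Big\{\frac{|W-d|}{n},\ \frac{|S-T|-\Delta}{bn}\Big\}\in[0,1].$$

*For $k\ge1$, **octave** $k$ is the set of lengths $n\in(2^{k-1},2^k]$. Let $\mathrm{Err}(s,k)$ be the supremum of the expected error over all campaigns that start at $s$ and have length in octave $k$. It is $0$ if none fits in the sequence.*

For a feasible campaign, small error means that both targets are nearly met. For $T=0$, it means small regret against the $d$ cheapest impressions in hindsight. Averages over $s$ are uniform on $\{1,\dots,N\}$. Our main result settles both information models of [10].

- **Partially Observable Exchange.** An agent that starts with no history and sees only its own payments achieves $\mathrm{Err}(s,k)\le\epsilon$ for all but $O(1/\epsilon^2)$ octaves $k$, on average over $s$. This count does not depend on $N$ (Section 2).
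- **Fully Observable Exchange.** Every agent can be forced to fail on $\Omega(1/\epsilon^2)$ octaves, even if it sees all past prices and receives only feasible campaigns (Section 3).

The minimax error on a window with random start and random octave is consequently $\Theta(1/\sqrt{\log N})$ in both models.

Section 4 treats the regime stressed in [10], where $f$ is small and $b/t$ is large. The agent of [10] is guaranteed there only against overspending by more than a constant factor plus a term proportional to $nb$, and it may underspend. For fixed rates, we meet both targets to *relative* error $\epsilon$ outside $O(\epsilon^{-1}\log(1/\epsilon))$ octaves, whatever $f$ and $b/t$ are. Section 5 covers budget pacing and competing agents.

**Related work:** For stochastic inputs, errors of order $\sqrt n$ are attainable under general convex constraints [1]. Dual descent also handles mixing, periodic and mildly corrupted inputs [3]. We do not improve those rates. For arbitrary inputs, the known guarantees against hindsight are competitive ratios [2, 3, 11]. Vanishing regret is known against benchmarks that must themselves spend almost evenly [4, 5, 9]. The closest of these is the pacing-over-windows benchmark of Braverman et al. [4], which, like our Sections 4 and 5.2, exploits a slowly moving multiplier.

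The fact that every bounded sequence looks stationary at most scales is due to Drucker [7]; see also Feige et al. [8]. Qiao and Valiant [13] extended it to empirical distributions and to concatenation-concave statistics, and proved a matching lower bound using a tree. Lemmas 3 and 11 are versions of this telescoping argument, and Section 3 follows the tree pattern. The predictors in [7, 13] watch the data for free and make one forecast. A bidder must act in every round, on censored feedback, under cumulative constraints.

Our bid update is constant-step stochastic approximation [14], or equivalently online gradient descent [15]. The main new step is its analysis at all scales simultaneously (Lemmas 5 and 6), which is what makes the bound tight. The dyadic summation there is in the spirit of nonlinear Young integration [6].

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We use one standard inequality [15]. If $p_{j+1}=\Pi(p_j-\eta u_j)$, where $\Pi$ projects onto a closed convex set containing $q$, then

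$$\sum_j\langle u_j,p_j-q\rangle\le\frac{|p_1-q|^2}{2\eta}+\frac\eta2\sum_j|u_j|^2. \tag{2}$$

## 2. PARTIALLY OBSERVABLE EXCHANGE

The agent has two ways of winning a fraction $f$ of the auctions. *Tracking* is the cheap way: it lowers its bid after a win and raises it after a loss. *Sampling* is the expensive way: it buys impressions at random. The agent samples whenever its spend is behind schedule.

**Algorithm** *Track-Or-Sample*$(d,T,n,\epsilon)$

```
1: f ← d/n;  η ← 1/(εn);  p ← 0;  W ← 0;  S ← 0
2: for j = 1 to n do
3:   if W = ⌈d⌉ then abstain
4:   else if ⌈d⌉ − W = n − j + 1 then bid b
5:   else if S ≥ (j−1)T/n then bid p;  p ← p + ηb(f − 1[won])
6:   else bid b with probability f, and abstain otherwise
7:   update the number of wins W and the spend S
8: end for
```

Here $\epsilon\in(0,1]$, and a negative bid counts as an abstention. For the analysis we scale prices so that $b=1$.

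### 2.1 Roughness of a Window

We work in slightly greater generality, for use in Section 5.1. Let $\Lambda$ be a closed interval with $[0,1]\subseteq\Lambda\subseteq[-1,2]$. Let auction $j$ be described by a non-decreasing function $F_j:\Lambda\to[0,1]$. For the campaign problem, $\Lambda=[-1,2]$ and $F_j(\theta)=\mathbf 1[x_j\le\theta]$.

Write $\|\cdot\|$ for the norm of $L^2(\Lambda)$ and $F_J$ for the average of $F_j$ over $j\in J$. Extend the sequence periodically beyond $N$.

**DEFINITION 2.** *Let $B=\{s,\dots,s+2^k-1\}$, and let $\mathcal D_i$ be its partition into $2^i$ equal intervals. The **roughness** $\rho=\rho(s,k)$ is given by*

$$v_i=\operatorname*{avg}_{J\in\mathcal D_i}\|F_J-F_B\|^2,\qquad \rho^2=\max_{0\le i\le k}2^{-i/4}v_i .$$

**LEMMA 3.** $\operatorname{avg}_s\sum_{k\ge1}\rho(s,k)^2\le C$.

PROOF. Let $e_k=\operatorname{avg}_s\|F_B\|^2\in[0,3]$. Since $v_i=\operatorname{avg}_J\|F_J\|^2-\|F_B\|^2$, the average of $v_i$ over $s$ is $e_{k-i}-e_k$. The sum of these differences over $k\ge i$ telescopes to at most $3i$. Now use $\rho^2\le\sum_i2^{-i/4}v_i$ and $\sum_i 3i\,2^{-i/4}<\infty$. □

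For an interval $R\subseteq B$, put $H_R=\sum_{j\in R}(F_j-F_B)$. For an interval $J\subseteq B$, let $A(J)$ be the maximum of $\|H_R\|$ over intervals $R\subseteq J$.

**LEMMA 4.** $\big(\operatorname{avg}_{J\in\mathcal D_i}A(J)^2\big)^{1/2}\le9|B|\rho\,2^{-7i/8}$. *In particular, $A(B)\le 9|B|\rho$.*

PROOF. A subinterval of $J\in\mathcal D_i$ is a disjoint union of dyadic intervals, at most two of each length. Hence

$$A(J)\le2\sum_{l\ge i}\Big(\sum_{J'\in\mathcal D_l,\,J'\subseteq J}\|H_{J'}\|^2\Big)^{1/2}.$$

Also $\sum_{J'\in\mathcal D_l}\|H_{J'}\|^2=|B|^22^{-l}v_l\le|B|^2\rho^22^{-3l/4}$. Minkowski's inequality gives

$$\Big(\sum_{J\in\mathcal D_i}A(J)^2\Big)^{1/2}\le2|B|\rho\sum_{l\ge i}2^{-3l/8}\le9|B|\rho\,2^{-3i/8}.$$

Divide by $2^{i/2}$. □

### 2.2 Movement of the Tracking Bid

A tracking bid loses money by following the market, buying expensive impressions at one time and passing up cheaper ones at another. We show that on a window of low roughness it cannot do this much.

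Fix $f\in[0,1]$ and a prefix $I$ of $B$ of length $n>|B|/2$, and let $\eta=1/(\epsilon n)$. Let $R\subseteq I$ be an interval. Suppose that, from an arbitrary starting value in $\Lambda$,

$$p_{j+1}=\Pi_\Lambda\big(p_j+\eta(f-F_j(p_j))\big)\qquad(j\in R), \tag{3}$$

and set $p_{j+1}=p_j$ for $j\in B\setminus R$. For an interval $J$, let $p_J$ be the bid at its first auction, and let $\delta(J)=|p_{1+\max J}-p_J|$ be the net movement across it.

**LEMMA 5.** $\operatorname{avg}_{J\in\mathcal D_i}\delta(J)\le C\big(2^{-i}+\eta+(\rho/\epsilon)^{2/3}2^{-7i/12}\big)$.

PROOF. Choose $p^*\in\Lambda$ such that $F_B\le f$ to its left and $F_B\ge f$ to its right. Across $J$, at most one of $(p-p^*)^+$ and $(p^*-p)^+$ increases. Let $r(J)\ge0$ be that increase.

The movement $\delta(J)$ is the sum of the absolute changes of these two quantities. Their total decrease over $\mathcal D_i$ exceeds their total increase by at most their initial sum, which is at most $3$. Therefore

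$$\sum_{J\in\mathcal D_i}\delta(J)\le3+2\sum_{J\in\mathcal D_i}r(J). \tag{4}$$

We claim that moving away from $p^*$ requires a fluctuation in the prices:

$$r(J)\le4\eta+4(\eta A(J))^{2/3}. \tag{5}$$

Assume $r=r(J)>4\eta$. By symmetry, assume that the bid moves up, ending at $y$. Then $y-r\ge p^*$ and $p_J\le y-r$. Let $\tau$ be the last index in $J$ with $p_\tau\le y-r/2$. Then $p_{\tau+1}\le y-r/4$, so the bid rises by at least $r/4$ over the interval $R'=\{j\in J\cap R:j>\tau\}$.

For $j\in R'$, both $p_j$ and $p_{j+1}$ exceed $y-r/2$. So the projection in (3) does not raise the bid. Moreover, every $\theta\in(y-r,y-r/2]$ satisfies $F_j(p_j)\ge F_j(\theta)$ and $f\le F_B(\theta)$. For all such $\theta$,

$$\frac r4\le\eta\sum_{j\in R'}\big(f-F_j(p_j)\big)\le-\eta H_{R'}(\theta).$$

Thus $A(J)\ge\frac r{4\eta}\sqrt{r/2}$, which proves (5). Finally, Jensen's inequality, Lemma 4 and $\eta|B|\le2/\epsilon$ give

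$$\operatorname{avg}_J(\eta A(J))^{2/3}\le\big(18(\rho/\epsilon)2^{-7i/8}\big)^{2/3}.$$

Substitute this into (5) and (4). □

Define

$$\phi_j(p)=fp-\int_0^pF_j,\qquad \mathcal E=\epsilon+\frac{\rho^2+1/n}{\epsilon}.$$

Note that $\rho\le\mathcal E$ and $n^{-1/2}\le\mathcal E$.

**LEMMA 6.** $\displaystyle\sum_{j\in R}\phi_j(p_j)\le\frac{|R|}n\max_{p\in\Lambda}\sum_{j\in I}\phi_j(p)+Cn\mathcal E$.

PROOF. Let $\bar\phi$ be the average of $\phi_j$ over $B$. For every $p\in\Lambda$,

$$\Big|n\bar\phi(p)-\sum_{j\in I}\phi_j(p)\Big|=\Big|\int_0^pH_I\Big|\le\sqrt2A(B)\le Cn\rho .$$

So it suffices to bound $\big|\sum_{j\in R}(\bar\phi-\phi_j)(p_j)\big|$ by $Cn\mathcal E$.

Put $Q_J(p)=\int_0^pH_{J\cap R}$, which is additive in $J$. Write $J^+$ for the dyadic parent of $J$. Telescoping over the levels,

$$\sum_{j\in R}(\bar\phi-\phi_j)(p_j)=Q_B(p_B)+\sum_{i=1}^k\sum_{J\in\mathcal D_i}\big(Q_J(p_J)-Q_J(p_{J^+})\big).$$

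The first term is at most $\sqrt2A(B)$ in absolute value. A left child contributes zero. A right child $J$ with sibling $J^-$ contributes at most $A(J)\,\delta(J^-)^{1/2}$ in absolute value, by Cauchy–Schwarz on $\Lambda$. By Cauchy–Schwarz over $\mathcal D_i$ and Lemmas 4 and 5, level $i$ contributes at most

$$2^i\big(\operatorname{avg}A^2\big)^{1/2}\big(\operatorname{avg}\delta\big)^{1/2}\le Cn\rho\Big(2^{-3i/8}+2^{i/8}\eta^{1/2}+(\rho/\epsilon)^{1/3}2^{-i/6}\Big).$$

The sum over $i\le k$ is at most $Cn\big(\rho+\rho\,\epsilon^{-1/2}n^{-3/8}+\epsilon(\rho/\epsilon)^{4/3}\big)$. In this bracket, the second term is at most $\rho^2/\epsilon+n^{-3/4}\le2\mathcal E$. The third is at most $\epsilon+\rho^2/\epsilon\le\mathcal E$. □

### 2.3 Meeting Both Targets

**THEOREM 7.** *On every campaign that starts at $s$ and has length in octave $k$, Track-Or-Sample wins exactly $\lceil d\rceil$ impressions. Its expected error is at most $C\mathcal E$, where $\rho=\rho(s,k)$.*

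PROOF. Lines 3 and 4 ensure $W=\lceil d\rceil$. We may assume $\eta\le1$, since otherwise $\mathcal E>1$. Number the auctions of $I$ from $1$ to $n$.

Consider the *free run*, which uses the same coins but omits lines 3 and 4. Let $w_j$ indicate its wins, and let $W'$ and $S'$ be its totals. The two runs agree until they have $\lceil d\rceil$ wins or $n-\lceil d\rceil$ losses. Afterwards their outcomes differ in exactly $|W'-\lceil d\rceil|$ auctions. So $|S-S'|\le|W'-d|+1$, and it suffices to analyze the free run.

The partial sums of $w_j-f$ and of $x_j(w_j-f)$ over the sampling rounds are martingales. Let $X$ be the largest absolute value that either attains. By Doob's inequality, $\mathbb EX\le C\sqrt n$.

*Supply.* A negative tracking bid loses and so rises. A tracking bid of at least $1$ wins and so does not rise. Hence $p$ stays in $[-1,2]$, and the projection in (3) is never active. The sum of $f-w_j$ over tracking rounds equals the final $p$ divided by $\eta$. Therefore $|W'-d|\le2\epsilon n+X$.

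*Spend.* Let $y_j$ be the spend after $j$ auctions minus $jT/n$. Round $j$ tracks exactly when $y_{j-1}\ge0$, and $y_n=S'-T$. There are two cases.

Suppose $y_n\ge0$. Let $\tau\ge0$ be the least index with $y_\tau,\dots,y_n\ge0$. Then $y_\tau\le1$, and every round of $R=\{\tau+1,\dots,n\}$ tracks. A tracking round pays

$$p_jw_j-(p_j-x_j)^+=\phi_j(p_j)+p_j(w_j-f).$$

By (2) with $q=0$, the last terms sum to at most $2/\eta+\eta n/2\le2n\mathcal E$. By Lemma 6 and (1), the spend on $R$ is therefore at most $|R|L/n+Cn\mathcal E$. Since $L\le T+\Delta$, we get $y_n\le\Delta+Cn\mathcal E$.

Suppose $y_n<0$. Let $\tau$ be the last index with $y_\tau\ge0$. Every round of $R=\{\tau+2,\dots,n\}$ samples, so the spend on $R$ is at least $f\sum_Rx_j-2X$. Now $x_j=1-\int_0^1F_j$. Hence the total price of any interval in $B$ differs by at most $A(B)$ from its length times the mean price of $B$. Applying this to $R$ and to $I$ gives $f\sum_Rx_j\ge|R|U/n-2A(B)$. Since $T\le U+\Delta$ and $U\le n$,

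$$-y_n\le\frac{(|R|+1)T}n-\frac{|R|U}n+2A(B)+2X\le\Delta+1+2A(B)+2X.$$

In both cases $|S'-T|\le\Delta+Cn\mathcal E+2X$. Take expectations. □

**THEOREM 8.** *Let $x_1,\dots,x_N\in[0,b]$ be arbitrary, and let $K=\lceil\log_2N\rceil$.*

*(a) For every $\epsilon\in(0,1]$, Track-Or-Sample satisfies*
$$\operatorname{avg}_s\,\#\{k:\mathrm{Err}(s,k)>C\epsilon\}\le C/\epsilon^2.$$

*(b) If campaigns in octave $k$ use $\epsilon=k^{-1/2}$, which needs no knowledge of $N$, then*
$$\operatorname{avg}_s\operatorname{avg}_{k\le K}\mathrm{Err}(s,k)\le C/\sqrt K.$$

PROOF. Put $u(s,k)=\rho(s,k)^2+2^{1-k}$. Theorem 7 gives $\mathrm{Err}(s,k)\le C(\epsilon+u(s,k)/\epsilon)$, and Lemma 3 gives $\operatorname{avg}_s\sum_ku(s,k)\le C$. For (a), the average number of octaves with $u>\epsilon^2$ is at most $C/\epsilon^2$. For (b), the average of $\sum_{k\le K}\big(k^{-1/2}+\sqrt K\,u(s,k)\big)$ is at most $C\sqrt K$. □

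Lemma 3 uses only invariance under shifts. So the theorem also holds at a *fixed* starting time for every stationary price process, with expectation in place of the average over $s$. In particular, almost surely only finitely many campaign lengths have expected error above $C\epsilon$. No mixing or ergodicity is needed.

## 3. FULLY OBSERVABLE EXCHANGE

We now let the agent see every past price, including those before its campaign. This improves Theorem 8 by at most a constant factor.

**THEOREM 9.** *Let $0<\epsilon<c$ and $N\ge2^{1/\epsilon^2}$. For every randomized agent there is a price sequence on which, on average over $s$, at least $c/\epsilon^2$ octaves contain a feasible campaign with expected error at least $\epsilon$. If all campaigns must share one suitably chosen pair of rates, the same holds with $c/\epsilon$ octaves.*

Taking $\epsilon=(\log_2N)^{-1/2}$ shows that Theorem 8(b) is also tight.

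We scale so that $b=3$. Fix a large integer $Z$ and put $h=1/(128Z)$. For integers $|z|\le Z$, define a distribution on the prices $0,1,2,3$ by

$$\pi(z)=\big(\tfrac14,\ \tfrac14,\ h,\ \tfrac12-h\big)+zh\,(-3,\,7,\,0,\,-4).$$

Take a 4-ary tree of depth $Z^2$, and give each node an independent random sign $\xi$. The root has label $0$. A node with label $z$ is *live* if $|z|<Z$. The children of a live node are labeled $z,\ z,\ z+\xi,\ z-\xi$, in that order. The children of any other node inherit its label.

A leaf labeled $z$ is a run of $1/h$ prices, in increasing order, with empirical distribution exactly $\pi(z)$. Concatenate the leaves. Since $\pi$ is affine, the prices under *any* node labeled $z$ have empirical distribution exactly $\pi(z)$.

Consider a live node with label $z$ whose children have length $m\ge4^{10}/h^2$, and write $\pi(z)=(\pi_0,\pi_1,\pi_2,\pi_3)$. Its *test campaigns* are defined as follows. The window consists of the last $a$ auctions of the first child, where $1\le a\le4^{-10}m$, followed by the second and third children. Thus $n=2m+a$. The targets are

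$$d=(\pi_0+\pi_1)n,\qquad T=\big(\pi_1+\tfrac{13}8h\big)n .$$

**LEMMA 10.** *Fix all signs except the sign $\xi$ of this node. Each test campaign is feasible for both values of $\xi$. For at least one value, the agent's expected error on it is at least $h/120$.*

PROOF. The first $a$ auctions consist of part of a leaf and at most three nodes at each depth $i\ge10$ below the first child. A label at depth $i$ is within $i$ of $z$. So the count of each price among these auctions differs from its share under $\pi(z)$ by at most

$$1/h+\sum_{i\ge10}21\,ih\,4^{-i}m\le hm/1000 .$$

The second child has distribution $\pi(z)$ and the third has $\pi(z+\xi)$. Write $L_p=pd-\sum_I(p-x_j)^+$. Up to errors of at most $0.01hm$,

$$L_1=\pi_1n+3\xi hm,\qquad L_2=\pi_1n-\xi hm,\qquad L_3=\pi_1n-(5\xi+2)hm .$$

For either sign, $L=\max(0,L_1,L_2,L_3)\le\pi_1n+3.01hm$. On the other hand, $T-\pi_1n\in[3.25hm,\,3.26hm]$, so $L\le T$. Also $T\le n/3$, $f\ge15/32$, and the mean price exceeds $1$, so $T\le U$. The campaign is feasible.

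Let $y$ be the number of impressions of price $2$ that the agent buys before the third child. Its distribution does not depend on $\xi$. The agent passes up at least $hm-y$ impressions of that price. Summing $x_j-1$, and then $x_j-3$, over the impressions won gives

$$S\ge L_1+y-|W-d|,\qquad S\ge L_3+(hm-y)-3|W-d| .$$

If $\Pr[y\ge hm/2]\ge1/2$, take $\xi=1$ and use the first inequality. Otherwise take $\xi=-1$ and use the second. With probability at least $1/2$,

$$6n\cdot\mathrm{err}\ \ge\ S-T+3|W-d|\ \ge\ (2.99+0.5-3.26)\,hm ,$$

and then $\mathrm{err}\ge h/60$. □

PROOF OF THEOREM 9. Take $Z=\lfloor1/(15360\epsilon)\rfloor$, so that $h/120\ge\epsilon$ and the tree has at most $N$ auctions. Fill at least half of the sequence with independent copies of the tree, and fill the rest with zeros.

Let $i_0=\lceil Z^2/2\rceil$. For large $Z$, nodes of depth $i<i_0$ have children of length at least $4^{10}/h^2$. The label $z_i$ along a uniformly random branch is a lazy random walk stopped at $\pm Z$, with $\mathbb Ez_i^2\le i/2$. Hence a random node of depth $i<i_0$ is live with probability at least $1/2$.

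The test campaigns of a live node start at a fraction $4^{-11}$ of its positions. By Lemma 10, each has expected error at least $\epsilon$ with probability at least $1/2$ over the signs. Different depths give different octaves. So the expected number of such octaves, averaged over $s$, is at least $ci_0\ge c/\epsilon^2$. Some choice of signs attains this.

For the second claim, use only nodes labeled $0$, whose test campaigns all have the same rates. A step raises $\mathbb E|z_i|$ by $\frac12\Pr[z_i=0]$, and raises $\mathbb Ez_i^2$ by at least $\frac14$. Therefore

$$\sum_{i<i_0}\Pr[z_i=0]=2\,\mathbb E|z_{i_0}|\ge\frac{2\,\mathbb Ez_{i_0}^2}{Z}\ge\frac Z4 .$$

The same count now gives $c/\epsilon$ octaves. □

## 4. SMALL CAMPAIGNS AND LARGE PRICES

An error of $\epsilon bn$ can exceed the whole budget when $f$ or $t/b$ is small. We now fix the rates $f$ and $t$ and obtain relative guarantees. In place of roughness we use the following lemma.

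**LEMMA 11.** *Let $\Gamma(J)\in[0,2|J|]$ depend only on the auctions in the interval $J$, and be subadditive under concatenation. Fix $i\ge1$. For $k\ge i$, call the intervals of $\mathcal D_i$ cells, let $m=2^{k-i}$ be their length, and put*

$$\mathrm{gap}(s,k)=2^{-k}\Big(\sum_{\text{cells }J}\Gamma(J)-\Gamma(B)\Big)\ge0 .$$

*Then $\operatorname{avg}_s\sum_{k\ge i}\mathrm{gap}(s,k)\le2i$. Moreover, every prefix $I$ of $B$ satisfies*

$$\sum_{\text{cells }J\subseteq I}\Gamma(J)\le\Gamma(I)+2^k\,\mathrm{gap}(s,k)+2m. \tag{6}$$

PROOF. Let $e_k=\operatorname{avg}_s\Gamma(B)/2^k\in[0,2]$. The average gap is $e_{k-i}-e_k$, which telescopes. For (6), split $B$ into $I$, the remainder of one cell, and the later cells. Subadditivity gives $\Gamma(B)\le\Gamma(I)+2m+\sum_{\text{later }J}\Gamma(J)$. Substitute this into the definition of the gap. □

Scale prices so that $t=1$, and hence $d=T=fn$.

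**Algorithm** *Sample-Then-Pace*$(f,n,\epsilon)$

```
1: η ← 1/(ε²T); cut the window into segments of ℓ = ⌈εn⌉ auctions
2: for each segment, with σ auctions of the window before it, do
3:   while the segment lasts and S < fσ do
4:     bid b with probability f, and abstain otherwise
5:   R ← the rest of the segment;  μ ← 0
6:   while R lasts and the wins and spend in R are both below f|R| do
7:     bid min(b, 1/μ);  μ ← max(0, μ + η(payment − f))
8:   abstain for the rest of R
9: Throughout, stop for good as soon as W > d − 1 or S > T − b
```

**THEOREM 12.** *Fix any price sequence, any rates $f,t$, and $\epsilon\in(0,1/5]$. Sample-Then-Pace never exceeds either target. On average over $s$, all but $C\epsilon^{-1}\log(1/\epsilon)$ octaves have the following property: every feasible campaign with these rates and with $T\ge b$ has*

$$\mathbb EW\ge(1-C\epsilon)d\qquad\text{and}\qquad\mathbb ES\ge(1-C\epsilon)T .$$

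The condition $T\ge b$ says only that the budget covers any single impression. By Theorem 9, the number of octaves is optimal up to the logarithm.

Line 9 enforces both caps. Feasibility implies $b\ge1$. Campaigns with $b\le T<4b/\epsilon^3$ occupy $O(\log(1/\epsilon))$ octaves, so we assume $b\le\epsilon^3T/4$. Define

$$\mathrm{opt}(J)=\max\Big\{\sum_{j\in J} y_j:\ y\in[0,1]^J,\ \sum y_j\le f|J|,\ \sum y_jx_j\le f|J|\Big\},$$

$$\Gamma(J)=\big(|J|-\mathrm{opt}(J)/f\big)+\Big(|J|-\sum_{j\in J}x_j\Big)^+ .$$

This $\Gamma$ satisfies the hypotheses of Lemma 11, and it vanishes on feasible windows. Take $i=\lceil3\log_2(1/\epsilon)\rceil+1$. Then $k\ge i$ and $m\le\epsilon^3n$.

**LEMMA 13.** *Without line 9, the number of wins in each interval $R$ of line 5 is at least* $f|R|-f\sum_{\text{cells }J\subseteq R}\Gamma(J)-C\epsilon^2T$.

PROOF. Let $R'\subseteq R$ be the rounds of line 7, with multipliers $\mu_j$ and payments $z_j$. We may assume that there are fewer than $f|R|$ wins. Then either $R'=R$ or the spend in $R'$ is at least $f|R|$. Put $\psi_j(\mu)=(1-\mu x_j)^++f\mu$. The number of wins equals

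$$\sum_{R'}\psi_j(\mu_j)+\sum_{R'}\mu_j(z_j-f).$$

Let $V=\sum_{R'}|z_j-f|\le2f\ell+b\le5\epsilon T$. Apply (2) with $q=0$ if $R'=R$, and with $q=1$ otherwise. The second sum is at least

$$f|R\setminus R'|-\frac1{2\eta}-\frac{\eta bV}2\ \ge\ f|R\setminus R'|-C\epsilon^2T .$$

For a cell $J\subseteq R'$, let $y$ attain $\mathrm{opt}(J)$. Then

$$\sum_J\psi_j(\mu_j)\ge\sum_J\big(y_j(1-\mu_jx_j)+f\mu_j\big)\ge f\big(m-\Gamma(J)\big)-fm\big(\max_J\mu_j-\min_J\mu_j\big).$$

The oscillations of $\mu$ on the cells add up to at most $\eta V\le5/\epsilon$. At most $2m$ rounds of $R'$ lie outside these cells, and $\psi_j\ge0$ there. Since $fm\le\epsilon^3T$, the lemma follows. □

PROOF OF THEOREM 12. Discard the octaves with gap above $\epsilon$. On average there are at most $2i/\epsilon$ of them. In the others, (6) gives $\sum_{\text{cells }J\subseteq I}\Gamma(J)\le C\epsilon n$ for every feasible $I$.

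Consider the run without line 9, and define the two sampling martingales and their maximum $X$ as in Theorem 7. The first has variance at most $fn=T$. The second has variance at most $b$ times the expected spend on sampling, which is at most $T+b$. By Doob's inequality, $\Pr[X>\epsilon T]\le3b/(\epsilon^2T)\le\epsilon$. Assume from now on that $X\le\epsilon T$.

Let $\tau$ be the last segment boundary not exceeding $(1-3\epsilon)n$, so that $\tau\ge(1-5\epsilon)n$. There are at most $2/\epsilon$ segments. Each pacing phase overshoots its allowance by at most one win and by at most $b$ in spend. Each non-empty sampling phase ends with $S\le f\sigma+b$. So at time $\tau$ we have $W\le f\tau+2\epsilon T$ and $S\le f\tau+\epsilon T$. Line 9 has therefore not yet applied, and it suffices to bound $W$ and $S$ from below at time $\tau$.

Adding Lemma 13 over the segments to the wins from sampling gives $W\ge f\tau-C\epsilon T$.

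For the spend, take the last segment before $\tau$ in which $S$ reached that segment's threshold $f\sigma$. The first segment always qualifies. All later segments up to $\tau$ consist entirely of sampling. Every cell has $\sum_Jx_j\ge m-\Gamma(J)$, so

$$S\ge f\tau-f\ell-2fm-f\sum_{\text{cells }J\subseteq I}\Gamma(J)-2X\ge(1-C\epsilon)T .\qquad□$$

## 5. EXTENSIONS

### 5.1 Budget Pacing

In the standard pacing problem, auction $j$ has a value $v_j\in[0,1]$ and a price $x_j\in[0,1]$. A bidder with budget $rn$ maximizes the sum of $v_j-x_j$ over its wins. Fix $r_0>0$.

*Adaptive pacing* [2] bids $v_j/(1+\mu_j)$, capped by the remaining budget. After paying $z_j$, it sets $\mu_{j+1}=\Pi_{[0,1/r_0]}(\mu_j+\eta'(z_j-r))$. On a worst-case window, no algorithm can guarantee more than about a fraction $r$ of the hindsight optimum [2]. On most windows of every sequence, adaptive pacing is nearly optimal.

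**THEOREM 14.** *Run adaptive pacing with $\mu_1=0$ and $\eta'=1/(r_0\epsilon n)$ on any sequence of values and prices. On average over $s$, all but $C/\epsilon^2$ octaves have the following property: for every length in the octave and every $r\in[r_0,1]$, the regret against the best affordable set of impressions in hindsight is at most $C\epsilon n/r_0$.*

PROOF. Substitute $p=1-r_0\mu\in\Lambda=[0,1]$ and $F_j(p)=x_j\mathbf 1[(1+\mu)x_j\le v_j]$. These functions are non-decreasing and do not depend on $r$. As in Theorem 8(a), it suffices to bound the regret by $Cn\mathcal E/r_0$. This bound is trivial unless $\eta'\le1$.

First ignore the cap on the bid. The update is then (3) with $f=r$. Let $\psi_j(\mu)=(v_j-(1+\mu)x_j)^++r\mu$. This equals $-\phi_j(p)/r_0$ plus a term independent of $p$. By weak duality, $\sum_I\psi_j(\mu)$ is at least the hindsight optimum $\mathrm{OPT}$ for every $\mu\ge0$. Lemma 6 with $R=I$ therefore gives

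$$\sum_I\psi_j(\mu_j)\ge\mathrm{OPT}-Cn\mathcal E/r_0 .$$

The bidder's utility is this sum plus $\sum\mu_j(z_j-r)$, which is at least $-\eta'n/2$ by (2).

It remains to restore the cap. The multiplier cannot rise when $\mu_j\ge1/r-1$, so the upper projection is never active. Hence the spend is never more than $1/(r_0\eta')=\epsilon n$ ahead of schedule. The cap can then matter only in the last $(\epsilon n+1)/r_0$ auctions, each worth at most $1$. □

### 5.2 Competing Agents

So far the prices have not reacted to the agent. Now let $M$ agents share a window and set each other's prices. Auction $j$ has an arbitrary outside bid $x_j\in[0,1]$ and an arbitrary set $E_j$ of agents whose targeting it matches. Ties are broken arbitrarily.

Agent $a$ wants $f_an$ impressions as cheaply as possible, where $\sum_af_a\le1$. A window is *jointly feasible* if its impressions can be divided fractionally among eligible agents so as to meet all the quantities.

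Each agent starts with $p_a=0$ and bids $p_a$ when eligible. After every auction it updates, using only its own win indicator $w_a$:

$$p_a\leftarrow\min\{2,\ p_a+\eta(f_a-w_a-\epsilon p_a)\},\qquad \eta=M/(\epsilon^3n).$$

**THEOREM 15.** *Fix $f_1,\dots,f_M$ and $\epsilon\in(0,1/2]$. On average over $s$, all but $C\epsilon^{-3}\log(M/\epsilon)$ octaves have the following property. On every jointly feasible window, each agent wins $f_an\pm C\epsilon n$ impressions. It pays at most $C\epsilon n$ more than the cost of its $f_an$ cheapest eligible impressions, at the competing bids it actually faced.*

PROOF. Take $i=\lceil\log_2(M^2/\epsilon^6)\rceil+1$ and discard the octaves below $i$. Then $1\le m\le\epsilon^6n/M^2$ and $\eta\le1/2$. Negative bids lose, so the bid vector $p_j$ stays in $[-1,2]^M$. It performs projected subgradient descent on

$$\Phi_j(p)=\max\Big\{0,\max_{a\in E_j}(p_a-x_j)\Big\}-\sum_af_ap_a+\frac\epsilon2|p|^2 .$$

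On this box, $\Phi_j$ is $\epsilon$-strongly convex, $4\sqrt M$-Lipschitz, and at least $-2$. Also $\Phi_j(0)=0$. So Lemma 11 applies to $\Gamma(J)=-\min_p\sum_J\Phi_j(p)$. Discard the octaves with gap above $\epsilon^3$, of which there are at most $2i/\epsilon^3$ on average.

*The bids are nearly constant.* Let $p^*$ be the minimizer for $I$, and let $p_J^*$ be the minimizer for a cell $J$. Strong convexity gives, for every $q$ in the box,

$$\tfrac12\epsilon m\,|q-p^*_J|^2\le\sum_J\Phi_j(q)+\Gamma(J). \tag{7}$$

Sum (7) over the cells in $I$ with $q=p^*$. By (6), the right side totals at most $C\epsilon^3n$.

Sum it again with $q$ equal to the first bid vector in each cell. By (2), $\sum_I\Phi_j(p_j)\le-\Gamma(I)+C\epsilon^3n$. Freezing the bids on a cell changes each term by at most $16M\eta m\le16\epsilon^3$. So the right side again totals at most $C\epsilon^3n$.

A single bid moves by at most $4\eta m\le4\epsilon^3$ within a cell. The triangle and Cauchy–Schwarz inequalities now give, for each agent,

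$$\sum_{j\in I}|p_{j,a}-p_a^*|\le C\epsilon n. \tag{8}$$

*Supply.* We have $p^*_a\le1$ for all $a$. Otherwise, lower all coordinates above $1$ by the same small amount. By joint feasibility, the first term of $\sum_I\Phi_j$ falls by at least as much as the second rises. The third falls strictly, which contradicts minimality.

By (8), the cap at $2$ is therefore active in at most $C\epsilon n$ rounds. Summing the updates gives $|W_a-f_an|\le2/\eta+C\epsilon n\le C\epsilon n$.

*Spend.* Let $Y_j$ be the highest bid competing with agent $a$ in an eligible auction. The agent wins only if $Y_j\le p_{j,a}$, and loses only if $Y_j\ge p_{j,a}$. Hence

$$w_{j,a}(Y_j-p_a^*)\le-(p_a^*-Y_j)^++|p_{j,a}-p^*_a| .$$

Sum this over the eligible auctions, and use (8) and the supply bound. The spend is at most $p_a^*f_an-\sum_j(p_a^*-Y_j)^++C\epsilon n$. By (1), this proves the claim. □

## 6. CONCLUSIONS

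The i.i.d. assumption in campaign bidding can be dropped entirely, at the cost of $\Theta(1/\epsilon^2)$ exceptional octaves of campaign length from an average starting time. A two-mode feedback rule attains this bound without estimating any distribution. Public prices improve it by at most a constant factor, which is a worst-case counterpart of what Ghosh et al. observed experimentally. The resulting rate in $N$ is slow, and Theorem 9 shows that this is unavoidable.

Two questions remain open. For fixed rates, our upper and lower bounds differ by a factor of $\log(1/\epsilon)$. For competing agents, Theorem 15 covers only those that minimize cost, and it compares each with the bids actually placed. It does not treat agents that also exhaust their budgets, or deviations that anticipate the rivals' reactions.
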